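# A resolvent criterion for passivity of linear and bilinear systems with unbounded control operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the energy $\frac12\|x\|^2$ of a linear system, governed by a contraction semigroup on a complex Hilbert space, is a storage function for some output. For an arbitrary control operator $B$ with values in the extrapolation space, this is the case if and only if
$$\sup_{\omega\in\mathbb R}\,|\omega|\,\big\|\big((1-A_{-1})^{-1}B\big)^*(1+i\omega-A_{-1})^{-1}B\big\|<\infty .$$
Admissibility is not assumed but follows, and the output is explicit. For bilinear systems the same estimate is always sufficient. For $L^2$-admissible control operators it is also necessary under a spanning condition on the bilinear term. If the generator is self-adjoint and the control operators are $L^2$-admissible, we characterize passivity by a form inequality for every bounded bilinear term. The resolvent estimate also makes the passivity-based feedback globally and uniquely solvable.

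## 1. Introduction

Many controlled evolution equations contain one input that multiplies the state and another that enters additively. An abstract model is
$$\dot x(t)=Ax(t)+B_1F(u_1(t),x(t))+B_2u_2(t),\qquad x(0)=x_0. \tag{$\Sigma$}$$
Here $X,U_1,U_2,Z$ are complex Hilbert spaces, $A$ generates a contraction semigroup on $X$, and $F\colon U_1\times X\to Z$ is bounded and bilinear. The operators $B_1\in\mathcal L(Z,X_{-1})$ and $B_2\in\mathcal L(U_2,X_{-1})$ may be unbounded with respect to $X$, as in boundary and point control.

Passivity with respect to the energy asks for an output $y$ such that $\operatorname{Re}\langle u,y\rangle$ bounds the growth of $\frac12\|x\|^2$. For bounded control operators, the co-located output built from $B_1^*x$ and $B_2^*x$ has this property. For unbounded ones these expressions need not be defined, and it is not clear whether any suitable output exists.

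Mild solutions of $(\Sigma)$ with admissible control operators were constructed by Hosfeld, Jacob and Schwenninger [7]. Dahmani, Gernandt, Hosfeld, Reis and Tasci [6] proved passivity in two cases: for bounded control operators, and for self-adjoint $A$ with control operators mapping into $X_{-1/2}$. They name stabilization as a direction for further work.

In the linear theory, the output is usually part of the data. Staffans [13] characterizes impedance passivity of a given system and shows that a passive system node is well-posed exactly when its transfer function is bounded on a vertical line. Curtain and Weiss [4, 5] treat co-located outputs for essentially skew-adjoint generators and other special classes. For unitary groups, admissibility does not imply well-posedness of the co-located system [15]. Admissibility itself is characterized by a resolvent estimate for contraction semigroups and scalar inputs [8], but that characterization fails for infinite-dimensional inputs [9]. Quadratic Lyapunov functions for analytic systems with inputs are studied in [11].

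The purpose of this paper is to decide from the state equation alone whether a passive output exists. Our first main result, Theorem 1, answers this completely for linear systems, with any contraction semigroup and any input space. If the estimate in the abstract holds, then the control operator is $L^2$-admissible and an exact energy balance holds with an explicit $L^2$-output. If it fails, then for some initial state and some continuous input the solution leaves $X$ or its energy has unbounded variation. This excludes every integrable supply rate, even a nonlinear or noncausal one.

Our second contribution concerns $(\Sigma)$. The estimate for $[B_1\ B_2]$ implies passivity for every $F$. For $L^2$-admissible control operators it is also necessary, provided that the vectors $F(u_1,a)$ with $a\in D(A)$ span $Z$ (Theorem 2). For self-adjoint $A$, again with $L^2$-admissible control operators, we remove the spanning condition and replace the hypothesis of [6] by a strictly weaker one that is necessary and sufficient (Theorem 3). When both $A$ and $F$ are arbitrary, we obtain a necessary condition and a sufficient condition, but no equivalence.

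Section 2 treats linear systems. Section 3 contains the bilinear results and their application to feedback. Section 4 discusses a Schrödinger equation, a diffusion equation and a heating pipe, and Section 5 concludes.

### Notation

All spaces are complex, and inner products are linear in the first argument. The contraction semigroup generated by $A$ is $(T(t))_{t\ge0}$. Its extension to the extrapolation space $X_{-1}$ is $T_{-1}$, with generator $A_{-1}$; see [14]. We put $R(s)=(s-A_{-1})^{-1}$ for $\operatorname{Re}s>0$.

The $L^2$-norm on $[0,t]$ is $\|\cdot\|_t$, and $\operatorname{Var}_tf$ is the total variation of $f$ on $[0,t]$. We write $U=U_1\times U_2$ and $F_xu_1=F(u_1,x)$. The constant $C$ may change from line to line.

## 2. A resolvent criterion for linear systems

Let $V$ be a Hilbert space and $B\in\mathcal L(V,X_{-1})$. The mild solution of
$$\dot x=Ax+Bv,\qquad x(0)=x_0\in X, \tag{1}$$
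is the continuous $X_{-1}$-valued function
$$x(t)=T(t)x_0+\Phi_tv,\qquad \Phi_tv=\int_0^tT_{-1}(t-\sigma)Bv(\sigma)\,d\sigma .$$
The operator $B$ is *$L^2$-admissible* if $\Phi_t$ is bounded from $L^2([0,t];V)$ to $X$ for all $t>0$. In that case $x$ is continuous in $X$.

**Definition 1.** A system with state $x$ and input $u$ is *passive* if, for every initial state and every $u\in L^2_{\rm loc}$, the mild solution takes values in $X$ and there is $y\in L^2_{\rm loc}$ with
$$\tfrac12\|x(t_1)\|^2-\tfrac12\|x(t_0)\|^2\le\operatorname{Re}\int_{t_0}^{t_1}\langle u,y\rangle\,dt,\qquad 0\le t_0\le t_1. \tag{2}$$

Thus the storage function is fixed and the output is free. An inequality of the form (2), with any locally integrable supply, implies that $\|x\|^2$ has locally bounded variation. Indeed, the energy minus the integrated supply is nonincreasing.

Define
$$Q=R(1)B\in\mathcal L(V,X),\qquad K(s,r)=(s+\bar r)\,(R(r)B)^*R(s)B\in\mathcal L(V).$$
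The estimate in the abstract is equivalent to
$$\sup_{\operatorname{Re}s=1}\|K(s,1)\|<\infty. \tag{P}$$
Our candidate for the output is
$$\eta=\frac{d}{dt}\,Q^*x+Q^*x-Q^*Qv. \tag{3}$$

The Cayley transform $J=(I+A)(I-A)^{-1}$ is a contraction. Hence $L=\frac12(I-J^*J)^{1/2}(I-A)$ is defined on $D(A)$ and satisfies $\|Lz\|^2=-\operatorname{Re}\langle Az,z\rangle$.

**Lemma 1.** Let $x_0\in D(A)$ and $v\in C_c^\infty((0,\infty);V)$. Then $x\in C^1([0,\infty);X)$, the functions $x$ and $\dot x$ are bounded, and $x-Qv$ takes values in $D(A)$. With $w=L(x-Qv)$,
$$\tfrac12\|x(t)\|^2+\|w\|_t^2=\tfrac12\|x_0\|^2+\operatorname{Re}\int_0^t\langle v,\eta\rangle\,d\sigma. \tag{4}$$

*Proof.* We use the standard lifting from boundary control. Let $z$ be the classical solution of $\dot z=Az+Q(v-\dot v)$ with $z(0)=x_0$. Since $A_{-1}Q=Q-B$, the function $x=z+Qv$ satisfies
$$\dot x=Az+Qv=A_{-1}x+Bv.$$
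It is therefore the mild solution. Beyond the support of $v$, both $x$ and $\dot x$ are orbits of $T$, so they are bounded. Finally,
$$\operatorname{Re}\langle\dot x,x\rangle=\operatorname{Re}\big(\langle Az,z\rangle+\langle Qv,z\rangle+\langle\dot x,Qv\rangle\big)=-\|w\|^2+\operatorname{Re}\langle v,Q^*(\dot x+z)\rangle ,$$
and $Q^*(\dot x+z)=\eta$. ∎

The next two lemmas are used in all necessity proofs.

**Lemma 2.** Let $Y$ be a Banach space and $S(t)\in\mathcal L(Y,X)$ for $t\in[0,h]$. Suppose that $\operatorname{Var}_h\|S(\cdot)p\|^2\le M$ for all $p$ in some closed ball of radius $\varrho$. Then
$$\operatorname{Var}_h\langle S(\cdot)p,S(\cdot)p'\rangle\le8M\varrho^{-2}\|p\|\|p'\|,\qquad p,p'\in Y.$$

*Proof.* Write $q(p)=\|S(\cdot)p\|^2$, and let $p_*$ be the center of the ball. The identity $2q(p)=q(p_*+p)+q(p_*-p)-2q(p_*)$ and homogeneity give $\operatorname{Var}_hq(p)\le2M\varrho^{-2}\|p\|^2$. For unit vectors the claim follows from $\langle Sp,Sp'\rangle=\frac14\sum_{k=0}^3i^kq(p+i^kp')$, and in general by scaling. ∎

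**Lemma 3.** Let $\operatorname{Re}s=\operatorname{Re}r=\lambda\ge1$, $h=1/\lambda$ and $v,v'\in V$. Then $x(t)=e^{st}R(s)Bv$ and $x'(t)=e^{rt}R(r)Bv'$ are mild solutions with inputs $e^{st}v$ and $e^{rt}v'$, and
$$\operatorname{Var}_h\langle x,x'\rangle\ge h\,|\langle K(s,r)v,v'\rangle|,\qquad \|R(s)Bv\|\le\|\Phi_h(e^{s\cdot}v)\|. \tag{5}$$
In particular, if $B$ is $L^2$-admissible, then
$$\|R(s)B\|\le C\lambda^{-1/2}. \tag{6}$$

*Proof.* We have $\dot x=sx=A_{-1}x+Be^{st}v$, and likewise for $x'$. The first inequality follows from
$$\Big|\frac d{dt}\langle x,x'\rangle\Big|=e^{2\lambda t}\,|\langle K(s,r)v,v'\rangle|.$$
For the second, use $(e^{sh}-T(h))R(s)Bv=\Phi_h(e^{s\cdot}v)$ and $|e^{sh}|-\|T(h)\|\ge e-1>1$. Estimate (6) follows because $\|e^{s\cdot}v\|_h\le e\lambda^{-1/2}\|v\|$. ∎

We can now prove the first main result.

**Theorem 1.** Let $A$ generate a contraction semigroup on $X$, and let $B\in\mathcal L(V,X_{-1})$. The following are equivalent.

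1. For every $x_0\in X$ and every $v\in C([0,1];V)$, the mild solution of (1) takes values in $X$ and $\operatorname{Var}_1\|x\|^2<\infty$.
2. System (1) is passive.
3. Condition (P) holds.

In this case $B$ is $L^2$-admissible. For all $x_0\in X$ and $v\in L^2_{\rm loc}$ we have $Q^*x\in H^1_{\rm loc}$, so that (3) defines $\eta\in L^2_{\rm loc}$, and (4) holds with some $w\in L^2_{\rm loc}$. On each finite interval, $(x_0,v)\mapsto(x,\eta,w)$ is linear and bounded from $X\times L^2$ to $C\times L^2\times L^2$.

*Proof.* We have already seen that 2 implies 1.

*Step 1: Assertion 1 implies (P).* By the closed graph theorem, $(x_0,v)\mapsto x(t)$ is bounded from $Y=X\times C([0,1];V)$ to $X$ for each $t$. Hence $\operatorname{Var}_1\|x\|^2$ is a finite lower semicontinuous function on $Y$. By Baire's theorem it is bounded on some ball. Lemma 2 then gives
$$\operatorname{Var}_1\langle x,x'\rangle\le C(\|x_0\|+\|v\|_\infty)(\|x_0'\|+\|v'\|_\infty)$$
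for any two solutions.

Apply this to the solutions of Lemma 3 with $\lambda=r=1$. By the second inequality in (5), their data are bounded in $Y$ by $C\|v\|$ and $C\|v'\|$, uniformly in $s$. The first inequality in (5) now yields (P).

*Step 2: Estimates for smooth data.* Assume (P), and choose $\gamma>0$ with $\|K(s,1)-Q^*Q\|\le\gamma$ for $\operatorname{Re}s=1$. Fix $\tau>0$, $x_0\in D(A)$ and $v\in C_c^\infty((0,\tau);V)$. By linearity we can write $\eta=\Psi x_0+\mathcal Gv$.

By (3), the Laplace transform of $\mathcal Gv$ is $(K(s,1)-Q^*Q)\hat v(s)$. Plancherel's theorem on the line $\operatorname{Re}s=1$ gives
$$\|\mathcal Gv\|_\tau\le g\|v\|_\tau,\qquad g=\gamma e^\tau.$$
It follows from (4) that
$$0\le\tfrac12\|x_0\|^2+\operatorname{Re}\int_0^\tau\langle v,\Psi x_0\rangle\,dt+g\|v\|_\tau^2 .$$
By density, this inequality holds for every $v\in L^2([0,\tau];V)$. The choice $v=-\Psi x_0/(2g)$ gives $\|\Psi x_0\|_\tau^2\le2g\|x_0\|^2$. Using (4) once more, we obtain
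$$\sup_{t\le\tau}\|x(t)\|+\|\eta\|_\tau+\|w\|_\tau\le C_\tau(\|x_0\|+\|v\|_\tau).$$

*Step 3: General data.* The map $(x_0,v)\mapsto(x,\eta,w)$ extends by continuity to $X\times L^2([0,\tau];V)$. Its first component is the mild solution, because the latter depends continuously on the data in $X_{-1}$. Thus $B$ is $L^2$-admissible. Identity (4) and the integrated form of (3) pass to the limit. This proves assertion 2 and the remaining claims. ∎

**Remark 1.**

(i) Once Lemma 1 is available, Steps 2 and 3 are an instance of Staffans' well-posedness theorem [13, Thm. 5.1]. We included a direct argument for completeness.

(ii) If $A^*=-A$, then $w=0$ and $\eta=B^*(x-Qv)+Q^*Qv$ for smooth data, so (3) is a regularized co-located output. In general passive outputs are not unique. Theorem 1 shows that (3) works whenever any output does.

## 3. Passivity of bilinear control systems

From now on, $V=Z\times U_2$ and $B=[B_1\ B_2]$. A mild solution of $(\Sigma)$ is a function $x\in C([0,\infty);X)$ that is the mild solution of (1) for
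$$v=(F(u_1,x),u_2). \tag{7}$$
If $B$ is $L^2$-admissible, there is a unique mild solution for every $x_0\in X$ and $u\in L^2_{\rm loc}$ [7, Lem. 2.8]. It is obtained from the contraction principle on successive intervals on which $u_1$ has small $L^2$-norm.

### 3.1. A necessary condition

We would like to apply Lemma 3 to linearizations of $(\Sigma)$. A bound on total variation does not in general survive differentiation with respect to a parameter, so this requires an argument. The bisection in Step 3 below is borrowed from Young integration and Lyons' extension theorem [10].

**Proposition 1.** Let $B$ be $L^2$-admissible, and suppose that $\operatorname{Var}_1\|x\|^2<\infty$ for every mild solution of $(\Sigma)$ with $u\in L^2_{\rm loc}$. Then there is a constant $C$ with the following property. Let $\operatorname{Re}s=\operatorname{Re}r=\lambda\ge1$. For $(u_1,u_2)\in U$ and $a\in D(A)$ put
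$$v=(F(u_1,a),u_2),\qquad m=\|u_1\|\big(\|a\|+\lambda^{-1}\|Aa\|\big)+\|u_2\|,$$
and define $v',m'$ in the same way from $u_1',u_2',a'$. Then
$$|\langle K(s,r)v,v'\rangle|\le Cmm'. \tag{8}$$

*Proof. Step 1: Reduction and expansion.* Replace $X$ by $X\times\mathbb C$, $A$ by $A\oplus0$, $B$ by $(B,0)^\top$, and $F$ by the bilinear map
$$(u,(x,c))\mapsto(F(u_1,x),cu_2).$$
The new state component is constant, so the hypothesis persists, and $K$ is unchanged. The vectors $(F(u_1,a),0)$ and $(0,u_2)$ are the values of the new bilinear map at $((u_1,0),(a,0))$ and $((0,u_2),(0,1))$. By sesquilinearity, it therefore suffices to treat the equation $\dot x=Ax+BF(u,x)$.

We work on $[0,1]$ and extend inputs by zero. After rescaling the norm of $U$, we have $\|\Phi_tF(u,x)\|\le\|u\|_t\sup\|x\|$ for $t\le1$. Define
$$S_0(t;u)=T(t),\qquad S_{n+1}(t;u)a=\Phi_tF(u,S_n(\cdot\,;u)a).$$
Then $\|S_n(t;u)\|\le\|u\|_t^n$, and $S_n(t;\zeta u)=\zeta^nS_n(t;u)$ for $\zeta\in\mathbb C$. For $\|u\|_1\le\frac12$ the solution operator is $S=\sum_nS_n$. It is continuous in $u$, has norm at most $2$, and satisfies
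$$S(c+t;u)=S(t;u(c+\cdot))\,S(c;u). \tag{9}$$

Put $E=S^*S$ and $E_n=\sum_{j+k=n}S_j^*S_k$. For an operator-valued function $G$ on $[0,1]$, let
$$[G]=\sup_{\|a\|,\|a'\|\le1}\operatorname{Var}_1\langle G(\cdot)a,a'\rangle.$$

*Step 2: A uniform bound for small inputs.* The function $(a,u)\mapsto\operatorname{Var}_1\|S(\cdot\,;u)a\|^2$ is finite and lower semicontinuous on $X\times\{\|u\|_1<\frac12\}$. By Baire's theorem it is bounded near some point $(a_*,u_*)$. By density we may assume that $u_*$ vanishes on an interval $[0,\delta]$.

On that interval $S(t;u_*+u)=S(t;u)$. Lemma 2 therefore bounds $\operatorname{Var}_\delta\langle E(\cdot\,;u)a,a'\rangle$ by $C\|a\|\|a'\|$, uniformly for small $u$. Covering $[0,1]$ by intervals of length $\delta$ and using (9), we find $M$ and $\varrho_0\in(0,\frac12]$ such that
$$[E(\cdot\,;u)]\le M\qquad\text{for }\|u\|_1\le\varrho_0. \tag{10}$$

*Step 3: Bounds for the Taylor coefficients.* Fix $N\in\mathbb N$. Define $[G]_N$ like $[G]$, but allow only sums $\sum_{k=1}^N|f(t_k)-f(t_{k-1})|$ with $t_0\le\dots\le t_N$ in the variation. The numbers
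$$\Lambda_n=\sup_{\|u\|_1\le1}[E_n(\cdot\,;u)]_N$$
are finite, since $\Lambda_n\le2N(n+1)$.

Given $\|u\|_1\le1$, choose $c$ such that $u$ has norm at most $2^{-1/2}$ on both $[0,c]$ and $[c,1]$. Comparing powers in (9) gives
$$E_n(c+t;u)=\sum_{j+k+l=n}S_j(c;u)^*\,E_l(t;u(c+\cdot))\,S_k(c;u).$$
A sum of $N$ increments on $[0,1]$ is bounded by one such sum on $[0,c]$ plus one on $[c,1]$. By homogeneity,
$$\Lambda_n\le2^{-n/2}\Big(\Lambda_n+\sum_{l=0}^n(n-l+1)\Lambda_l\Big).$$
For $n\ge3$ it follows that
$$\Lambda_n\le\frac{(n+1)^2}{2^{n/2}-2}\,\max_{l<n}\Lambda_l .$$
The factor is less than one for large $n$. Hence $\Lambda_n\le C_0\Lambda$ for all $n$, where $\Lambda=\max\{\Lambda_0,\Lambda_1,\Lambda_2\}$ and $C_0$ is an absolute constant.

Now let $0<\varrho\le\varrho_0$ and $\|u\|_1\le1$. Applying (10) to $\pm\varrho u$ and to $0$, we get
$$[\pm\varrho E_1+\varrho^2E_2]_N\le2M+2C_0\Lambda\varrho^3 .$$
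Adding and subtracting the two expressions, and using $\Lambda_0\le M$, gives $\varrho^2\Lambda\le2M+2C_0\Lambda\varrho^3$. With $\varrho=\min\{\varrho_0,1/(4C_0)\}$ we conclude that $\Lambda\le4M\varrho^{-2}$. This bound is independent of $N$. Therefore
$$[E_1(\cdot\,;u)]\le C\|u\|_1,\qquad[E_2(\cdot\,;u)]\le C\|u\|_1^2.$$

*Step 4: Linearization along free orbits.* We have
$$2T^*S_1(u)=E_1(u)-iE_1(iu),\qquad 2S_1(u)^*S_1(u)=E_2(u)+E_2(iu).$$
Polarize the second identity in $u$. For any two functions of the form $z=T(\cdot)\xi+S_1(\cdot\,;u)a$, we obtain
$$\operatorname{Var}_1\langle z,z'\rangle\le C\big(\|\xi\|+\|u\|_1\|a\|\big)\big(\|\xi'\|+\|u'\|_1\|a'\|\big). \tag{11}$$

*Step 5: Freezing the state.* Let $h=1/\lambda$, and let $u$ be supported in $[0,h]$. For $\tau\in[0,h]$ and $g\in X$, put
$$z_{\tau,g}(t)=S_1(t-\tau;u(\tau+\cdot))g\quad(t\ge\tau),\qquad z_{\tau,g}(t)=0\quad(t\le\tau).$$
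For $a\in D(A)$ we have $a=T(t)a-\int_0^tT(t-\tau)Aa\,d\tau$. Fubini's theorem gives
$$x(t):=T(t)\xi+\Phi_tF(u,a)=T(t)\xi+z_{0,a}(t)-\int_0^hz_{\tau,Aa}(t)\,d\tau. \tag{12}$$
By admissibility, the integrand is continuous in $\tau$ with values in $X$.

From any time $\tau'\ge\tau$ onward, $z_{\tau,g}$ is a time shift of a function as in Step 4, and its factor in (11) is at most $2\|u\|_h\|g\|$. The inner product of two such functions vanishes up to the later starting time, and (11) applies from that time on. The same is true when one factor is a free orbit. Integrating these bounds, we obtain for any two functions of the form (12)
$$\operatorname{Var}_h\langle x,x'\rangle\le C\big(\|\xi\|+\|u\|_h(\|a\|+h\|Aa\|)\big)\big(\|\xi'\|+\|u'\|_h(\|a'\|+h\|Aa'\|)\big).$$

Finally, for $u_0\in U$ take $u(t)=e^{st}u_0$ on $[0,h]$ and $\xi=R(s)BF(u_0,a)$. Choose the primed data in the same way with $r$. Then $x$ and $x'$ are the solutions of Lemma 3. By (6), the right-hand side above is at most $Chmm'$. Together with (5), this proves (8). ∎

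### 3.2. General contraction semigroups

**Theorem 2.** Let $A$ generate a contraction semigroup, and let $F$ be bounded and bilinear.

1. If $B=[B_1\ B_2]$ satisfies (P), then $(\Sigma)$ has a unique mild solution for all $x_0\in X$ and $u\in L^2_{\rm loc}$, and it is passive. More precisely, let $\eta=(\eta_1,\eta_2)$ and $w$ be given by Theorem 1 for the input (7). Then $y=(F_x^*\eta_1,\eta_2)$ belongs to $L^2_{\rm loc}$, and
$$\tfrac12\|x(t)\|^2+\|w\|_t^2=\tfrac12\|x_0\|^2+\operatorname{Re}\int_0^t\langle u,y\rangle\,d\sigma. \tag{13}$$
2. Suppose that $B$ is $L^2$-admissible and that, without taking closures,
$$Z=\operatorname{span}\{F(u_1,a):u_1\in U_1,\ a\in D(A)\}. \tag{14}$$
Then $(\Sigma)$ is passive if and only if (P) holds. If (P) fails, some mild solution has $\operatorname{Var}_1\|x\|^2=\infty$.

*Proof.* Under (P), Theorem 1 shows that $B$ is $L^2$-admissible, so the mild solution exists and is unique. Since $x$ is continuous, $v$ and $y$ belong to $L^2_{\rm loc}$. Now (13) follows from (4) and $\langle v,\eta\rangle=\langle u,y\rangle$.

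Conversely, suppose that all energies have finite variation on $[0,1]$. By (14), every element of $V$ is a finite sum of vectors of the type in Proposition 1. Hence $\sup_{\operatorname{Re}s=1}|\langle K(s,1)v,v'\rangle|<\infty$ for all $v,v'\in V$. The uniform boundedness principle gives (P). ∎

**Remark 2.** Condition (14) holds if $Z$ is finite-dimensional and spanned by the values of $F$, because $D(A)$ is dense. It also holds if $F_a$ is surjective for some $a\in X$, because surjectivity persists for nearby $a\in D(A)$. Section 4.2 shows that (14) cannot be omitted.

### 3.3. Self-adjoint generators

Let $A=A^*\le0$. Equip $X_{1/2}=D((I-A)^{1/2})$ with the norm $\|x\|_{X_{1/2}}=\|(I-A)^{1/2}x\|$, and let $X_{-1/2}$ be its dual with respect to the pivot space $X$. In [6], passivity is proved for $B\in\mathcal L(V,X_{-1/2})$. The exact condition is as follows.

**Theorem 3.** Let $A=A^*\le0$, let $B_1$ and $B_2$ be $L^2$-admissible, and let $F$ be bounded and bilinear. The following are equivalent.

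1. Every mild solution with $u\in L^2_{\rm loc}$ satisfies $\operatorname{Var}_1\|x\|^2<\infty$.
2. System $(\Sigma)$ is passive.
3. We have $B_2\in\mathcal L(U_2,X_{-1/2})$ and
$$|\langle B_1F(u_1,x),x\rangle|\le C\|u_1\|\,\|x\|\,\|x\|_{X_{1/2}},\qquad u_1\in U_1,\ x\in D(A). \tag{15}$$

In this case the form $\mathfrak n(u_1;x,\varphi)=\langle B_1F(u_1,x),\varphi\rangle$ extends continuously to $x,\varphi\in X_{1/2}$, mild solutions belong to $L^2_{\rm loc}([0,\infty);X_{1/2})$, and (2) holds for the co-located output $y=Y(x)$ defined by
$$\langle u,Y(x)\rangle=\mathfrak n(u_1;x,x)+\langle B_2u_2,x\rangle,\qquad u\in U.$$

*Proof.* Again, 2 implies 1. For $j\ge0$, let $P_j$ be the spectral projection of $I-A$ for $[4^j,4^{j+1})$, and put $\Pi_n=P_0+\dots+P_n$.

*Step 1: A consequence of assertion 1.* Take $v,m,\lambda$ as in Proposition 1, and put $b=Bv$. For $\operatorname{Re}s=\lambda$, the vector $z=R(s)b-R(\lambda)b$ lies in $D(A)$, and $Az=sR(s)b-\lambda R(\lambda)b$. Hence
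$$\|(-A)^{1/2}z\|^2=\operatorname{Re}\langle K(s,\lambda)v,v\rangle-\lambda\|R(s)b\|^2-\lambda\|R(\lambda)b\|^2\le Cm^2.$$
By the spectral theorem, $R(s)b\to0$ in $X$ as $|\operatorname{Im}s|\to\infty$. Lower semicontinuity gives $R(\lambda)b\in X_{1/2}$ and
$$\|(-A)^{1/2}R(\lambda)b\|\le Cm. \tag{16}$$
The choice $v=(0,u_2)$ and $\lambda=1$ shows that $B_2\in\mathcal L(U_2,X_{-1/2})$.

*Step 2: Proof of (15).* Let $\|u_1\|\le1$ and $b=B_1F(u_1,a)$ with $a\in\Pi_kX$. From (6) with $s=4^j$, and from (16) with $\lambda=4^k$, we get
$$\|P_jb\|\le C2^j\|a\|\quad(j\ge0),\qquad\sum_{j>k}4^{-j}\|P_jb\|^2\le C\|a\|^2. \tag{17}$$

Given $0\ne x\in D(A)$, choose $n\ge0$ with $2^n\le\|x\|_{X_{1/2}}/\|x\|<2^{n+1}$. Write $x=\sum_{k\ge n}a_k$, where $a_n=\Pi_nx$ and $a_k=P_kx$ for $k>n$. Then $\|a_k\|\le2^{n+1-k}\|x\|$. For $b_k=B_1F(u_1,a_k)$, estimate (17) yields
$$\begin{aligned}|\langle b_k,x\rangle|&\le\sum_{j\le n}\|P_jb_k\|\,\|x\|+\Big(\sum_{j>n}4^{-j}\|P_jb_k\|^2\Big)^{1/2}\|x\|_{X_{1/2}}\\&\le C(k-n+1)^{1/2}\,\|a_k\|\,\|x\|_{X_{1/2}}.\end{aligned}$$
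Summing over $k\ge n$ proves (15). Thus 1 implies 3.

*Step 3: Assertion 3 implies 2.* By polarization, (15) gives the continuous extension of $\mathfrak n$. Inequality (15) extends to $X_{1/2}$, and
$$\|Y(x)\|\le C(1+\|x\|)\|x\|_{X_{1/2}}. \tag{18}$$

Fix a finite time interval. Let $x_n$ be the mild solution with $B$ and $x_0$ replaced by $\Pi_nB$ and $\Pi_nx_0$, and put $e_n=x_n-x$. On a subinterval $[t_0,t_1]$ on which $u_1$ has sufficiently small $L^2$-norm, admissibility gives
$$\sup\|e_n\|\le\|e_n(t_0)\|+\sup\|(I-\Pi_n)x\|+\tfrac12\sup\|e_n\|.$$
By induction over finitely many such subintervals, $e_n\to0$ uniformly in $X$.

The function $x_n$ solves an equation with bounded operators in $\Pi_nX$. Therefore
$$\tfrac12\tfrac d{dt}\|x_n\|^2+\|(-A)^{1/2}x_n\|^2=\operatorname{Re}\langle u,Y(x_n)\rangle\quad\text{a.e.} \tag{19}$$
By (18) and Young's inequality, $x_n$ is bounded in $L^2(X_{1/2})$, and so $Y(x_n)$ is bounded in $L^2(U)$. It follows that $x\in L^2(X_{1/2})$ and that $e_n\rightharpoonup0$ in this space.

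For a bounded measurable function $f=(f_1,f_2)$ with values in $U$,
$$\langle f,Y(x_n)-Y(x)\rangle=\mathfrak n(f_1;e_n,e_n)+\mathfrak n(f_1;x,e_n)+\mathfrak n(f_1;e_n,x)+\langle B_2f_2,e_n\rangle.$$
The integral of the first term tends to zero by (15) and uniform convergence. The other integrals tend to zero by weak convergence. Hence $Y(x_n)\rightharpoonup Y(x)$ in $L^2(U)$. Integrating (19), dropping the dissipation term and passing to the limit gives (2). ∎

### 3.4. Passivity-based feedback

For bounded control operators, the feedback $u=-y$ was studied by Ball and Slemrod [1]. For its decay under observability inequalities see [2, 12], and for a class of unbounded control operators see [3]. Condition (P) allows this method to be used with any contraction semigroup.

**Theorem 4.** Assume (P), and let $y$ be the output of Theorem 2.

1. For every $x_0\in X$ there is a unique $u\in L^2_{\rm loc}$ such that $u=-y$. The corresponding solution satisfies $\|x(t)\|^2+2\|u\|_t^2\le\|x_0\|^2$.
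2. Suppose that there is no additive input, and let $y^a$ be the output for the initial state $a$ and zero input. The closed-loop solutions tend to zero, uniformly for $x_0$ in bounded sets, if and only if there are $\tau,c>0$ with
$$c\|a\|^2\le\|a\|^2-\|T(\tau)a\|^2+\|y^a\|_\tau,\qquad a\in X. \tag{20}$$
In that case $\|x(t)\|=O(t^{-1/2})$, uniformly for $x_0$ in bounded sets.

*Proof. Step 1: Solvability.* Write $\eta=\Psi x_0+\mathcal Gv$ as in the proof of Theorem 1. By (4), $\mathcal G$ is accretive on each $L^2([0,t];V)$. For $\xi\in C([0,\tau];X)$ with $\tau\le1$, put $\Gamma_\xi u=(F(u_1,\xi),u_2)$. Then $I+\Gamma_\xi^*\mathcal G\Gamma_\xi$ has an inverse of norm at most one. Closed-loop solutions are exactly the fixed points of
$$\xi\mapsto T(\cdot)x_0-\Phi_{(\cdot)}\Gamma_\xi(I+\Gamma_\xi^*\mathcal G\Gamma_\xi)^{-1}\Gamma_\xi^*\Psi x_0.$$
On the ball $\sup\|\xi\|\le\|x_0\|+1$, both the norm and the Lipschitz constant of the second term are at most $C\|\Psi x_0\|_\tau$. This tends to zero with $\tau$, which gives local existence and uniqueness.

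The energy inequality follows from (13). If the maximal existence time were finite, $u$ would be square-integrable up to that time. The open-loop solution for this input would provide a limit of $x$ there, and the closed-loop solution could be continued. This proves assertion 1.

*Step 2: Comparison with the free output.* Fix $\tau$ and a bounded set of initial states $a$; constants may depend on both. For $t\le\tau$, admissibility gives $\|x(t)-T(t)a\|\le C\|u\|_t$. Moreover,
$$-u=y^a+F^*_{x-T(\cdot)a}\Psi a+F_x^*\mathcal GF_xu.$$
This implies $\|y^a\|_\tau\le C\|u\|_\tau$. Pairing the same identity with $u$ on $[0,t]$ and using accretivity, we get
$$\|u\|_t^2\le2\|y^a\|_\tau^2+C\int_0^t\|(\Psi a)(\sigma)\|^2\,\|u\|_\sigma^2\,d\sigma.$$
Gronwall's inequality yields the reverse estimate $\|u\|_\tau\le C\|y^a\|_\tau$.

*Step 3: Decay.* Assume (20), and put $\Delta=\|a\|^2-\|x(\tau)\|^2\ge2\|u\|_\tau^2$. By Step 2,
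$$c\|a\|^2\le\Delta+C\|u\|_\tau\le C\Delta^{1/2}.$$
Thus $d_n=\|x(n\tau)\|^2$ satisfies $d_{n+1}\le d_n-c'd_n^2$ for some $c'>0$, and hence $d_n\le1/(c'n)$. Since the norm is nonincreasing, the decay rate follows.

Conversely, choose $\tau$ such that $\|x(\tau)\|\le\frac12$ whenever $\|a\|=1$. Step 2 gives $\|T(\tau)a\|\le\frac12+C\|y^a\|_\tau$, and therefore
$$1-\|T(\tau)a\|^2+C\|y^a\|_\tau\ge\tfrac12.$$
Since $y^a$ is quadratic in $a$, this proves (20). ∎

## 4. Testing passivity in examples

### 4.1. Schrödinger equation with a point source

For $d\in\{1,2\}$ and $0\ne\chi\in X=L^2(\mathbb R^d)$, consider
$$i\partial_t\psi=(-\Delta+|\xi|^2)\psi+u(t)\langle\psi,\chi\rangle\,\delta_0,\qquad u(t)\in\mathbb C.$$
Here $Z=\mathbb C$ and $B_1=-i\delta_0$, and (14) holds. Let $\mu_k$ be the eigenvalues of the oscillator on whose eigenspaces $\delta_0$ has a nonzero component, and let $c_k$ be the squared norms of these components. Then
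$$K(s,1)=\sum_kc_k\Big(\frac1{s+i\mu_k}+\frac1{1-i\mu_k}\Big).$$

For $d=1$ we have $\mu_k=4k+1$ and $c_k=O(k^{-1/2})$. Hölder's inequality with exponents $3$ and $3/2$ gives (P), so the system is passive.

For $d=2$ we have $\mu_k=4k+2$ and $c_k=1/\pi$. Bessel's inequality on $[0,\pi/2]$ shows that $B_1$ is $L^2$-admissible. However, by monotone convergence,
$$\operatorname{Im}K(1+i\omega,1)=\sum_kc_k\Big(\frac{\mu_k}{1+\mu_k^2}-\frac{\mu_k+\omega}{1+(\mu_k+\omega)^2}\Big)\to\infty\qquad(\omega\to+\infty).$$
Unboundedness of this kind is the known obstruction to well-posedness of the co-located system [15]. Theorem 2 shows more: some mild solution has mass $\|\psi(t)\|^2$ of unbounded variation, so no output makes the system passive.

An equivalent inner product does not help. Passivity for $u=0$ would make the periodic group $T$ contractive, and hence unitary, in the new norm. The same computation would then apply, with weights $c_k$ bounded away from zero.

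### 4.2. Diffusion with a square-integrable reaction rate

Let $W\in L^2(\mathbb R^2)$, and consider
$$\partial_tx=\Delta x+u(t)Wx\qquad\text{in }X=L^2(\mathbb R^2).$$
Here $Z=X$, $F(u,x)=ux$ and $B_1x=Wx\in L^1\subset H^{-2}=X_{-1}$.

Polar coordinates in the Fourier variable give $\|e^{t\Delta}\varphi\|_{L^\infty}\le\int_0^\infty e^{-t\mu}g(\mu)\,d\mu$ for a function $g$ with $\|g\|_{L^2}\le C\|\varphi\|$. The Laplace transform is bounded on $L^2(0,\infty)$, so
$$\int_0^\infty\|\overline We^{t\Delta}\varphi\|^2\,dt\le C\|W\|^2\|\varphi\|^2 .$$
By duality, $B_1$ is $L^2$-admissible. Ladyzhenskaya's inequality $\|x\|_{L^4}^2\le C\|x\|\|x\|_{H^1}$ gives (15). Thus the system is passive for every $W\in L^2$.

Since $H^1(\mathbb R^2)$ contains unbounded functions, we can choose $W$ such that multiplication by $\overline W$ does not map $H^1$ into $L^2$. Then $B_1\notin\mathcal L(X,X_{-1/2})$, so the hypothesis of [6] fails. Condition (P) fails as well, by Theorems 1 and 3 applied to the linear system with control operator $B_1$. Hence (14) cannot be omitted from Theorem 2.

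### 4.3. A heating pipe without diffusion

For $\alpha\ge0$ and $\chi\in X=L^2(0,\ell)$, consider transport with a modulated inlet temperature:
$$\partial_t\theta=-\partial_\xi\theta-\alpha\theta,\qquad\theta(t,0)=u_1(t)\langle\theta(t),\chi\rangle+u_2(t).$$
The generator is not normal, and $B_1=B_2=\delta_0$ is unbounded, so neither passivity theorem of [6] applies. We have $R(s)\delta_0=e^{-(s+\alpha)\xi}$. Each entry of the $2\times2$ matrix $K(s,1)$ therefore equals
$$\frac{s+1}{s+1+2\alpha}\big(1-e^{-(s+1+2\alpha)\ell}\big).$$
This is bounded on $\operatorname{Re}s=1$. By Theorems 2 and 4, the pipe is passive, and the feedback $u=-y$ has a unique global solution for every initial temperature.

## 5. Conclusion

For linear systems governed by contraction semigroups on Hilbert spaces, the single estimate (P) decides whether the energy is a storage function for some output. It implies $L^2$-admissibility and is strictly stronger. For bilinear systems with $L^2$-admissible control operators, passivity is decided by (P) under the spanning condition (14), and by the conditions of Theorem 3 when the generator is self-adjoint. We have not obtained an exact criterion for arbitrary $A$ and arbitrary $F$ together. Our bilinear necessity proofs also use complex inputs, so the case of inputs restricted to real values remains open.
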